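\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\ufp}{ufp}
\DeclareMathOperator{\ulp}{ulp}
\DeclareMathOperator{\uls}{uls}
\DeclareMathOperator{\fma}{fma}
\DeclareMathOperator{\rint}{rint}
\DeclareMathOperator{\fts}{Fast2Sum}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}

\begin{document}
\title{Minimal Limb Tables for the Payne--Hanek Range Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Floating-point versions of the Payne--Hanek range reduction multiply the input by a few limbs of $1/\pi$, selected from a table by the exponent. Ly's branch-free double-precision algorithm reads four nonoverlapping limbs from a table of 256 doubles and has truncation error below $2^{-126}$. In this paper, we prove that the smallest table with these properties has exactly 41 entries, where each entry is used at one fixed weight. With five or more limbs the minimum is 21, and for the three-limb fast path it is 39 instead of 192. We also give a branch-free algorithm, for round-to-nearest with FMA, that uses 44 entries. It has the same number of floating-point operations as Ly's, a slightly smaller error bound, and a larger domain. For a random constant in large precision, we show that away from threshold cases an optimal table is asymptotically as large as a whole number of copies of the constant, and we determine that number. A weaker lower bound holds for arbitrarily encoded tables, when the addresses depend only on the exponent and the routine must work for every constant.
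\end{abstract}
\maketitle

\section{Introduction}

Trigonometric range reduction takes a floating-point number $x$ and returns an integer $k$ and a small residual $u$ such that:
\begin{equation}\label{eq:red}
x\cdot\frac{2^N}{\pi}\equiv k+u \pmod{2^{N+1}}.
\end{equation}
Payne and Hanek~\cite{PH} observed that only a window of the bits of $1/\pi$ matters in~\eqref{eq:red}, and that the exponent of $x$ determines its position. An implementation therefore needs a table from which each window can be read.

Existing tables are mostly of two kinds. The first kind stores the bits once and shares them among all exponents. This is done in fdlibm~\cite{Ng}, and in glibc and CORE-MATH (see the comparison in~\cite[Section~8]{Ly}), at the price of integer arithmetic or of many short limbs. Park and Nagarakatte~\cite{PN} use a shared table of doubles for single-precision inputs. The second kind stores separate rows of floating-point limbs that can be multiplied by $x$ directly. SLEEF~\cite{SP} has one row of four doubles per exponent, about 30~KB in total. Ly~\cite{Ly} lets one row serve 16 exponents, which gives the 2~KB table of LLVM libc. Ly also remarks that integer implementations can use a table with no duplicated bits, and leaves the trade-off between the number of limbs and the exponent grouping for future study.

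In this paper, we determine how small a table of floating-point limbs can be. The upper bounds use several shifted copies of the constant. This layout is known for integer words: the single-precision sine of the Arm Optimized Routines~\cite{Arm} stores 32-bit words of $4/\pi$ at offsets of 8 bits. Our contributions are the lower bounds, the exact minima for double precision, and an algorithm that runs on such a table with full-width floating-point limbs. We know of no earlier lower bound for this trade-off. The limb conditions in~\cite{Ly} are derived as sufficient conditions.

\subsection{Results at a Glance and Intuition}

A limb of precision $p$ accounts for $w=p+1$ consecutive positions of the constant. If a window has $n$ positions, then a row of $L$ limbs serves about $\sigma=Lw-n+1$ exponents.
\begin{itemize}
\item \textbf{Whole copies.} It suffices to store $\lceil w/\sigma\rceil$ shifted copies of the constant. Up to corrections for runs of equal bits, this many are necessary, including the ceiling (Theorem~\ref{thm:general}). The reason is that a position held by too few entries forces a bad alignment on some nearby window.
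\item \textbf{Double precision.} At the truncation errors attained in~\cite{Ly}, and with nonoverlapping limbs as used there, the minima for $1/(2\pi)$ can be found exactly (Theorem~\ref{thm:exact}). The duplication of bits cannot be avoided with four limbs, but it can with five.
\item \textbf{Operation count.} A regular table with three entries more than the minimum supports a short branch-free algorithm (Theorem~\ref{thm:alg}).
\end{itemize}
Table~\ref{tab:summary} gives the comparison. It counts additions, multiplications, FMAs and roundings to an integer. It does not count the index computation, the scalings of $x$ by a power of two (one in~\cite{Ly}, two here), or a final multiplication by $\pi/128$.

\begin{table}[htbp]
\caption{Double Precision, $N=7$, Round-to-Nearest}\label{tab:summary}
\begin{tabular}{lccccc}
\toprule
& Limbs & Entries & Operations & Error on $u$ & Domain\\
\midrule
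Ly~\cite{Ly} & 4 & 256 & 19 & $<2^{-107}+2^{-122}$ & $|x|\ge2^{16}$\\
Theorem~\ref{thm:alg} & 4 & 44 & 19 & $<2^{-107}+2^{-124}$ & $|x|\ge1/4$\\
Minimum & 4 & 41 & & truncation $\le2^{-126}$ & $|x|\ge2^{16}$\\
\midrule
Ly~\cite{Ly} & 3 & 192 & 12 & $<2^{-72}+2^{-73}$ & $|x|\ge2^{16}$\\
Corollary~\ref{cor:three} & 3 & 42 & 14 & $<2^{-74}+2^{-75}$ & $|x|\ge1/4$\\
Minimum & 3 & 39 & & truncation $\le2^{-72}$ & $|x|\ge2^{16}$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:not} fixes the model, and Section~\ref{sec:marks} turns it into a covering problem. Section~\ref{sec:general} proves the general trade-off, and Section~\ref{sec:exact} finds the minima for double precision. Section~\ref{sec:alg} gives the algorithm, Section~\ref{sec:enc} treats arbitrary encodings, and Section~\ref{sec:end} concludes.

\section{Notations and Conventions}\label{sec:not}

We use the following notation.
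\begin{itemize}
\item $\F$: the binary floating-point numbers of precision $p\ge3$, with unbounded exponent. We put $w=p+1$.
\item $\ufp(y)$ and $\uls(y)$: the weights of the first and last nonzero bits of $y$. We put $\ulp(y)=2^{1-p}\ufp(y)$ and $\ufp(0)=0$.
\item $\circ$: rounding to nearest in $\F$, with rounded operations $\oplus,\ominus,\otimes$ and $\fma$. The operation $\rint$ rounds to a nearest integer.
\item $\|y\|$: the distance from $y$ to $\Z$.
\item $\alpha\in(0,1)$: an irrational constant. For~\eqref{eq:red}, $\alpha=1/(2\pi)$.
\item An \emph{input of exponent $e$} is $x=m2^e$ with $m\in\Z$ and $2^{p-1}\le|m|<2^p$. The doubles with $|x|\ge2^{16}$ have $-36\le e\le971$.
\item $\varepsilon\le1/8$: the truncation error budget, a power of two. For an integer $N\ge0$, the \emph{window length} is $n=p+N-\log_2\varepsilon$.
\end{itemize}

\begin{Def}\label{def:table}
A \emph{row for $e$} is a list of nonzero limbs $C_1,\dots,C_\ell\in\F$ such that every input $x$ of exponent $e$ satisfies:
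\[
2^{N+1}\,\bigl\|x\,(\alpha-C_1-\dots-C_\ell)\bigr\|\le\varepsilon .
\]
It is \emph{nonoverlapping} if $\ufp(C_{k+1})<\uls(C_k)$ for all $k$. An \emph{$L$-limb table} for a range of exponents is a finite set $\mathcal T\subset\F\setminus\{0\}$ such that each exponent has a row of at most $L$ limbs from $\pm\mathcal T$. Its \emph{size} is $|\mathcal T|$.
\end{Def}

\begin{Rem}
The choice of a row for each exponent is arbitrary and costs nothing, and limbs need not be correctly rounded pieces of $\alpha$. An entry is a number, so a significand used at two different weights counts twice. Section~\ref{sec:enc} removes this convention. After its scaling factors are undone, Ly's table has nonoverlapping rows and meets $\varepsilon=2^{-126}$ with four limbs and $\varepsilon=2^{-72}$ with three~\cite[Section~5]{Ly}.
\end{Rem}

\section{Error Budgets, Marks, and Limbs}\label{sec:marks}

We first pass from the error on all inputs to the error on the constant.

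\begin{Lem}\label{lem:const}
Let $\delta\le1/8$. If $\|m\theta\|\le\delta$ for all integers $2^{p-1}\le m<2^p$, then $\|\theta\|\le2^{1-p}\delta$.
\end{Lem}
\begin{proof}
Two consecutive values of $m$ give $\|\theta\|\le2\delta$, so we may assume $|\theta|\le2\delta$. The integers nearest to $m\theta$ and $(m+1)\theta$ differ by at most $4\delta<1$. Hence all the $m\theta$ are within $\delta$ of one integer $k$. It follows that $(2^{p-1}-1)|\theta|\le2\delta$ and $|k|\le2^{p-1}|\theta|+\delta\le5\delta$. Thus $k=0$ and $2^{p-1}|\theta|\le\delta$.
\end{proof}

Taking $\delta=2^{-N-1}\varepsilon=2^{p-n-1}$ shows that the sum $C$ of a row for $e$ satisfies:
\begin{equation}\label{eq:row}
\|2^i(\alpha-C)\|\le2^{\,i-e-n}\qquad(i\ge e).
\end{equation}

Call an integer $i$ a \emph{mark} if $\|2^i\alpha\|>1/4$, that is, if bits $i+1$ and $i+2$ of $\alpha$ differ. Marks correspond to the nonzero digits in Booth's recoding~\cite{Booth}. Let $R_i$ be the multiple of $2^{-i}$ nearest to $\alpha$. Then $R_{i+1}=R_i$ unless $i$ is a mark. For $a<b$, we have:
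\begin{equation}\label{eq:block}
R_b-R_a\in2^{-b}\Z,\qquad |R_b-R_a|\le2^{-a-1},
\end{equation}
because $\alpha$ lies between the points $R_a\pm2^{-a-1}$ of $2^{-b}\Z$.

A \emph{chain} is an increasing sequence of integers $s_0,s_1,\dots$ such that the marks in each $[s_k,s_{k+1})$ lie among $w$ consecutive integers. Its \emph{blocks} are the numbers $R_{s_{k+1}}-R_{s_k}$. A chain is one copy of the constant.

\begin{Lem}\label{lem:chain}
The blocks of a chain belong to $\F$. The nonzero blocks among those numbered $k,\dots,k+L-1$ form a nonoverlapping row for every $e$ with $s_k\le e\le s_{k+L}-n$. If $R_{s_k}=0$, the condition $s_k\le e$ is not needed.
\end{Lem}
\begin{proof}
Removing non-marks from the ends of $[s_k,s_{k+1})$ does not change the block. So a nonzero block equals $R_b-R_a$ with $b-a\le p+1$, which is in $\F$ by~\eqref{eq:block}. The same formula shows that blocks do not overlap. The row sums to $R_{s_{k+L}}-R_{s_k}$, the product $xR_{s_k}$ is an integer, and:
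\[
2^{N+1}|x|\,|\alpha-R_{s_{k+L}}|<2^{N+p+e-s_{k+L}}\le\varepsilon.\qedhere
\]
\end{proof}

For the converse, let $C\in\F$ have $\ufp(C)=2^{-f-2}$, and define its \emph{span} as the set of $w$ integers $[f,f+p]$. If $i>f+p$, then $2^iC\in\Z$. If $i<f$, then $2^i|C|<2^{i-f-1}\le1/4$.

\begin{Lem}\label{lem:cover}
Consider a row for $e$ with at most $L$ limbs, and a mark $i'\in[e,e+n-2]$. Put $c=0$ if the row is nonoverlapping, and $c=\lceil\log_2L\rceil$ otherwise.
\begin{itemize}
\item[a.] The span of some limb ends at or after $i'$.
\item[b.] For every mark $i\in[e,i'-2]$, some limb has a span $[f,f+p]$ with $f-c\le i\le f+p$.
\end{itemize}
\end{Lem}
\begin{proof}
If (a) fails, then $2^{i'}$ times the sum of the row is an integer. By~\eqref{eq:row}, $\|2^{i'}\alpha\|\le1/4$, which is false.

Suppose (b) fails, and multiply the row by $2^i$. Each limb becomes an integer or has magnitude below $2^{-c-2}$. The limbs of the second kind sum to less than $1/4$ in magnitude. For $c=\lceil\log_2L\rceil$ this is clear. For a nonoverlapping row, it holds because such a sum is less than twice the $\ufp$ of its largest term. By~\eqref{eq:row}, we obtain:
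\[
1/4<\|2^i\alpha\|<1/4+2^{\,i-e-n}.
\]
Multiplying by $2^{i'-i}\ge4$ gives $\|2^{i'}\alpha\|<2^{\,i'-e-n}\le1/4$, again a contradiction.
\end{proof}

\begin{Cor}\label{cor:barrier}
Let $e\le i_0<\dots<i_L\le e+n-2$ be marks with $i_L\ge i_{L-1}+2$. Suppose that no entry of $\mathcal T$ has two of them in its span. Then every nonoverlapping row for $e$ from $\pm\mathcal T$ has more than $L$ limbs.
\end{Cor}
\begin{proof}
Lemma~\ref{lem:cover}(b) gives $L$ distinct limbs whose spans contain $i_0,\dots,i_{L-1}$. These spans end before $i_L$, so Lemma~\ref{lem:cover}(a) gives one more limb.
\end{proof}

\section{Table Size and Number of Limbs}\label{sec:general}

\begin{Thm}[General Trade-off]\label{thm:general}
Let $L\ge2$ and $\sigma=Lw-n+1\ge1$. Let $S$ be the least size of an $L$-limb table for the exponents $0\le e<E$, with overlapping rows allowed.
\begin{enumerate}
\item \textbf{Upper Bound:} With $r=\lceil w/\sigma\rceil$, nonoverlapping rows achieve:
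\[
S\le\lceil rE/w\rceil+(L-1)r.
\]
\item \textbf{Lower Bound:} Suppose that any $g$ consecutive integers in $[0,E+n]$ include a mark, and that $n\ge2g+2$. Put $W=w+\lceil\log_2L\rceil+g-1$ and $\Sigma=LW-n+2g+2$. Then:
\[
S\ge\lceil W/\Sigma\rceil\cdot\lfloor(E-1)/W\rfloor .
\]
\end{enumerate}
\end{Thm}
\begin{proof}
\emph{Proof of (1):} Put $a_k=\lfloor kw/r\rfloor$, so that $a_{k+r}=a_k+w$ and $a_{k+1}-a_k\le\sigma$. Store $T_k=R_{a_k+w}-R_{a_k}$. By Lemma~\ref{lem:chain}, the row $T_k,T_{k+r},\dots,T_{k+(L-1)r}$ serves all $e\in[a_k,a_k+\sigma)$. The rows with $0\le k<\lceil rE/w\rceil$ therefore serve all exponents.

\emph{Proof of (2):} Extend the span of each entry to the left until it has $W$ integers, and call the result its \emph{interval}. Put $n'=n-2g-1$ and let $t\in[e,e+n')$. There are marks $i\in[t,t+g-1]$ and $i'\in[i+2,i+g+1]$, and $i'\le e+n-2$. By Lemma~\ref{lem:cover}(b), $t$ lies in the interval of a limb of the row for $e$. So each window $[e,e+n')$ with $0\le e<E$ is covered by at most $L$ intervals.

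It suffices to show that every $t\in[W,E)$ lies in at least $\lceil W/\Sigma\rceil$ intervals, since no interval contains two multiples of $W$. This is clear if $\Sigma\ge W$, so assume $\Sigma<W$. Then $n'=LW-\Sigma+1>(L-1)W$, and a cover of a window needs all $L$ intervals. Their starting points $f_1<\dots<f_L$ satisfy $f_1\le e$, $f_{k+1}\le f_k+W$ and $f_L+W\ge e+n'$. Hence:
\begin{equation}\label{eq:starts}
e-\Sigma+1\le f_1\le e,\qquad e+W-\Sigma+1\le f_2\le f_1+W.
\end{equation}

The intervals containing $t$ are those that start in $(t-W,t]$. Let $s$ be the least such starting point, and apply~\eqref{eq:starts} with $e=s-1$. Minimality of $s$ gives $f_1\le t-W$, so:
\[
s+W-\Sigma\le f_2\le t.
\]
By the first part of~\eqref{eq:starts}, each starting point $s'\in(s,t]$ is preceded by another in $[s'-\Sigma,s'-1]$. Thus $[s,f_2]$ contains at least $1+\lceil(W-\Sigma)/\Sigma\rceil=\lceil W/\Sigma\rceil$ starting points.
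\end{proof}

\begin{Cor}[Whole Copies]\label{cor:random}
Fix $L\ge2$ and $1\le\nu<L$ such that $1/(L-\nu)$ is not an integer. Let $p\to\infty$ with $n/p\to\nu$, $E/p\to\infty$ and $\log E=o(p)$. For $\alpha$ uniform in $(0,1)$, with probability tending to one:
\[
S=(1+o(1))\left\lceil\frac1{L-\nu}\right\rceil\frac Ep .
\]
\end{Cor}
\begin{proof}
Take $g=\lceil2\log_2(E+n)\rceil=o(p)$. Any given $g$ consecutive nonnegative integers contain no mark with probability $2^{-g}$. By a union bound, the hypothesis of Theorem~\ref{thm:general}(2) holds with probability tending to one. Both $w/\sigma$ and $W/\Sigma$ tend to $1/(L-\nu)$, and $W/p\to1$.
\end{proof}

\section{The Minimal Tables for Double Precision}\label{sec:exact}

In this section $\alpha=1/(2\pi)$, $p=53$ and $N=7$. Since $2/\pi=4\alpha$, the marks are the positions at which a run of equal bits begins in $2/\pi$, starting with position~1. Table~\ref{tab:digits} reproduces the digits of $2/\pi$ stored in fdlibm~\cite{Ng}. Every statement below about a particular position is read from this table. These readings were made by hand.

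\begin{table}[htbp]
\caption{Hexadecimal Digits of $2/\pi$, Labeled by First Bit Position}\label{tab:digits}
\begin{tabular}{rl}
\toprule
1&\texttt{A2F9836E 4E441529 FC2757D1 F534DDC0}\\
129&\texttt{DB629599 3C439041 FE5163AB DEBBC561}\\
257&\texttt{B7246E3A 424DD2E0 06492EEA 09D1921C}\\
385&\texttt{FE1DEB1C B129A73E E88235F5 2EBB4484}\\
513&\texttt{E99C7026 B45F7E41 3991D639 835339F4}\\
641&\texttt{9C845F8B BDF9283B 1FF897FF DE05980F}\\
769&\texttt{EF2F118B 5A0A6D1F 6D367ECF 27CB09B7}\\
897&\texttt{4F463F66 9E5FEA2D 7527BAC7 EBE5F17B}\\
1025&\texttt{3D0739F7 8A5292EA 6BFB5FB1 1F8D5D08}\\
1153&\texttt{56033046}\\
\bottomrule
\end{tabular}
\end{table}

The longest run has 13 bits, which is too long for Theorem~\ref{thm:general}(2) to give two copies. We use instead the fact that long runs do not line up.

\begin{Lem}\label{lem:runs}
Let $1\le e\le971$. Let $G_1$ be the first mark after $e$, and let $G_{k+1}$ be the first mark at or after $G_k+54$. Then $G_L\le e+53L-29$ for $L=3,4$.
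\end{Lem}
\begin{proof}
Let $\rho(t)\ge1$ be the distance from $t$ to the next larger mark, and put $t^*=t+\rho(t)+53$. Thus $t^*$ is the last position of the run of $t$, plus $54$. With $t_1=e$ and $t_{k+1}=t_k^*$, we have $G_k=t_k+\rho(t_k)$. So it suffices to prove:
\begin{equation}\label{eq:24}
\rho(t_1)+\rho(t_2)+\rho(t_3)+\rho(t_4)\le24.
\end{equation}
The map $t\mapsto t^*$ is nondecreasing and sends $971\mapsto1025\mapsto1080\mapsto1134$, so $t_4\le1134$.

A run of at least seven bits contains a hexadecimal digit \texttt{0} or \texttt{F}. Inspecting these digits gives the following ten such runs up to position 1152. The last column lists the runs whose positions $t$ have $t^*$ in the given run and $\rho(t^*)\ge7$, with $\rho(t^*)$ in parentheses.
\begin{center}
\begin{tabular}{ccl}
\toprule
Run & $\rho(t^*)$ for $t$ in the run & Runs leading into it\\
\midrule
64--70&5&none\\
192--199&3&138--139 (7)\\
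316--325&1&262--264 (8)\\
385--391&3&none\\
708--717&1&654 (10), 655--657 (7)\\
726--738&2&671--673 (12), 674 (11), 675--678 (7)\\
758--764&2&703--704 (7)\\
765--771&3&none\\
940--947&3&886--887 (7)\\
1095--1101&1&none\\
\bottomrule
\end{tabular}
\end{center}
Consequently, for $t\le1080$ we have $\rho(t)+\rho(t^*)\le12$, except that this sum is between 13 and 15 on the set:
\[
X=\{671,672,673,726,727,728\}.
\]
If neither $t_1$ nor $t_3$ is in $X$, then~\eqref{eq:24} follows. If $t_1\in X$, then $(t_3,t_4)$ is $(792,847)$ or $(847,901)$, and $\rho(t_3)+\rho(t_4)$ is $3$ or $5$. If $t_3\in X$, then the run of $t_2$ is $617$, $618$, $619$, $671$--$673$ or $674$, so $\rho(t_2)\le3$. The run of $t_1$ then ends between 563 and 620, so $\rho(t_1)\le6$. In both cases the total is at most $15+9$.
\end{proof}

\begin{Thm}[Exact Minima]\label{thm:exact}
Let $(L,\varepsilon)$ be $(3,2^{-72})$ or $(4,2^{-126})$. Consider tables with nonoverlapping rows for the exponents $-36\le e\le971$.
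\begin{enumerate}
\item \textbf{Fewer Limbs:} No table has fewer than $L$ limbs in every row.
\item \textbf{$L$ Limbs:} The least size of an $L$-limb table is $33+2L$, that is, $39$ or $41$.
\item \textbf{More Limbs:} For every $L'>L$, the least size of an $L'$-limb table is $17+L$, that is, $20$ or $21$.
\end{enumerate}
\end{Thm}
\begin{proof}
In both cases $n=54L-30$. Define $A_0,\dots,A_{21}$ and $B_0,\dots,B_{20}$ by:
\begin{align*}
A:\quad&1,\,55,\,109,\,163,\,218,\,274,\,328,\,383,\,438,\,494,\,549,\\
&603,\,658,\,718,\,772,\,828,\,885,\,939,\,996,\,1053,\,1107,\,1161;\\
B:\quad&32,\,86,\,140,\,194,\,252,\,307,\,363,\,417,\,471,\,527,\,582,\\
&637,\,691,\,750,\,804,\,859,\,915,\,969,\,1023,\,1077,\,1131.
\end{align*}
For $k\le19$, $A_{k+1}$ is the first mark at or after $A_k+54$. There is no mark in $[B_k+54,B_{k+1})$ for $k\ne3$, and the first mark in $[B_3,B_4)$ is $200$. Hence $A$ and $B$ are chains, and all their steps are at least $54$.

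\emph{Upper bound in (2):} Store the first $17+L$ blocks of $A$ and the first $16+L$ blocks of $B$. By Lemma~\ref{lem:chain}, the row starting at $A_k$ serves $[A_k,A_{k+3}-132]$, and the row starting at $B_k$ serves $[B_k,B_{k+3}-132]$. Since $R_1=0$, the first row of $A$ also serves all smaller exponents. These ranges leave no gap, because $A_{20}-132\ge971$ and:
\[
B_k\le A_{k+3}-131,\qquad A_{k+1}\le B_{k+3}-131\qquad(0\le k\le16).
\]

\emph{Upper bound in (3):} Store only the $17+L$ blocks of $A$. For $k\le16$, the row of $L+1$ blocks starting at $A_k$ serves all of $[A_k,A_{k+1})$. The exponents below $A_0$, and those from $A_{17}$ on, are served as before.

\emph{Proof of (1) and lower bound in (3):} Call $A_0,\dots,A_{18}$ and $1054$ \emph{test marks}, together with $1108$ if $L=4$. There are $17+L$ of them, and no span contains two. Each test mark $h$ lies in the span of some entry, by Lemma~\ref{lem:cover}(b) with $e=\min(h,971)$. The required mark $i'$ exists for $h\le971$ because runs have at most 13 bits. For $h>971$, take $i'=1095$ if $L=3$ and $i'=1155$ if $L=4$. This gives the lower bound in (3). The same lemma with $e=1$ shows that $A_0,\dots,A_{L-1}$ need $L$ distinct limbs in one row, which proves (1).

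\emph{Lower bound in (2):} We show that each test mark $h\ne1$ lies in the spans of at least two entries. This gives $1+2(16+L)$ entries.

Suppose that only one entry has $h$ in its span $I=[f,f+53]$. Then $f\ge2$, and no span contains both $h$ and a position outside $I$. Let $y_0$ be the largest mark below $f$. As long as $y_k>971$, let $y_{k+1}$ be the largest mark not exceeding $y_k-54$. In each case below we contradict Corollary~\ref{cor:barrier}, using marks in which the neighbors of $h$ lie outside $I$ and all other consecutive pairs are at least $54$ apart.

\textbf{Case 1: $y_d\le971$ for some $d\le L-2$.} Take $e=y_d$, and define $G_1,\dots,G_L$ as in Lemma~\ref{lem:runs}. If $G_k>y_{l+1}$, then $G_k>y_l-54$, and so $G_{k+1}>y_l$. Starting from $G_1>y_d$, we obtain $G_{d+1}>y_0$. Therefore $G_{d+1}\ge f$ and $G_{d+2}\ge f+54$. Use the $L+1$ marks:
\[
y_d<\dots<y_0<h<G_{d+2}<\dots<G_L.
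\]
Lemma~\ref{lem:runs} gives $G_L\le e+53L-29\le e+n-2$. The last gap is at least $54$ unless $d=L-2$. In that case $f>972$, so $h\in\{996,1054,1108\}$ and $G_L\ge1027$. Neither $1055$ nor $1109$ is a mark, so the last gap is at least $2$.

\textbf{Case 2: $y_{L-2}>971$.} Then $h>972+54(L-2)$, so $h$ is the last test mark. Use the following exponents and marks:
\begin{center}
\begin{tabular}{ccccl}
\toprule
$L$&Condition&$e$&$e+n-2$&Marks\\
\midrule
3&$f\le1041$&971&1101&$y_1,\ y_0,\ 1054,\ 1095$\\
3&$f\ge1042$&932&1062&$932,\ 987,\ 1041,\ 1054$\\
4&$f\le1101$&971&1155&$y_2,\ y_1,\ y_0,\ 1108,\ 1155$\\
4&$f\ge1102$&932&1116&$932,\ 987,\ 1041,\ 1095,\ 1108$\\
\bottomrule
\end{tabular}
\end{center}
Each line satisfies the hypotheses of Corollary~\ref{cor:barrier}, which completes the proof.
\end{proof}

\section{A 44-Entry Algorithm and Its Correctness}\label{sec:alg}

The 41-entry table has irregular rows. Two chains with constant step $54$ cost three more entries and are easy to index. With $\alpha=1/(2\pi)$ and $p=53$, define:
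\[
T_k=2^{200}\bigl(R_{27k-1}-R_{27k-55}\bigr),\qquad 0\le k\le43.
\]
By~\eqref{eq:block}, each $T_k$ is zero or a normal double. The table takes 352 bytes.

Algorithm~\ref{alg:main} follows the outline of Ly's algorithm. That algorithm relies on lower bounds for the magnitudes of the leading limbs, which shared limbs need not satisfy. We therefore remove the integer part of the first product explicitly, as in~\cite{PN}, and let an FMA recover the rounding errors of each later product and sum together.

\begin{algorithm}[htbp]
\caption{Branch-Free Reduction with a Shared Table}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE a finite double $x$ of exponent $e$, with $|x|\ge1/4$
\STATE $i\leftarrow\lfloor(e+54)/27\rfloor$; \ $(D_0,D_1,D_2,D_3)\leftarrow(T_i,T_{i+2},T_{i+4},T_{i+6})$
\STATE $x_0\leftarrow2^{-200}x$; \ $x_1\leftarrow2^{-192}x$
\STATE $z\leftarrow\rint(x_0\otimes D_0)$; \ $\phi\leftarrow\fma(x_0,D_0,-z)$
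\STATE $b_h\leftarrow x_1\otimes D_1$; \ $\hat k\leftarrow\rint(\fma(256,\phi,b_h))$; \ $d_0\leftarrow\fma(256,\phi,-\hat k)$
\STATE $v\leftarrow d_0\oplus b_h$; \ $d_1\leftarrow\fma(x_1,D_1,d_0\ominus v)$
\STATE $c_h\leftarrow x_1\otimes D_2$; \ $q\leftarrow d_1\oplus c_h$; \ $d_2\leftarrow\fma(x_1,D_2,d_1\ominus q)$
\STATE $d_3\leftarrow\fma(x_1,D_3,d_2)$
\STATE $(u_h,t)\leftarrow\fts(v,q)$; \ $u_\ell\leftarrow t\oplus d_3$
\RETURN $\hat k\bmod256$ and $\hat u=u_h+u_\ell$
\end{algorithmic}
\end{algorithm}

Steps 3--8 take $3+4+3+4+1+4=19$ operations. In step~1, we have $0\le e+54\le1025$, and the index equals $\lfloor2428(e+54)/2^{16}\rfloor$.

\begin{Thm}[Correctness and Error Bounds]\label{thm:alg}
Run Algorithm~\ref{alg:main} in binary64 with round-to-nearest. Let $u$ be the representative of $128x/\pi-\hat k$ modulo $256$ that is nearest to zero.
\begin{enumerate}
\item \textbf{Residual Range:} $|u|<1/2+2^{-19}$.
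\item \textbf{Accuracy:} $|\hat u-u|<2^{-106}\ufp(u_h)+2^{-124}\le2^{-107}+2^{-124}$.
\end{enumerate}
\end{Thm}
\begin{proof}
We use three standard facts, in which $\gamma$ is a power of two.
\begin{itemize}
\item[(F1)] If $y\in\gamma\Z$, then $\circ(y)\in\gamma\Z$. If also $|y|\le2^{53}\gamma$, then $\circ(y)=y$.
\item[(F2)] If $|y|\le\gamma$, then $|\circ(y)-y|\le2^{-54}\gamma$.
\item[(F3)] If $y,y'\in\F$, and $y'=0$ or $y\in\ulp(y')\Z$, then $y\ominus(y\oplus y')$ is exact, and the two outputs of $\fts(y,y')$ sum to $y+y'$ (\cite{Dekker}, \cite[Lemma~2.6]{ROO}).
\end{itemize}
Put $a=27i-55$ and $j=e-a\in[1,27]$. For $0\le l\le3$, define:
\[
P_l=x_1D_l,\qquad\gamma_l=2^{\,j+8-54(l+1)},\qquad\tau_l=256x\,(\alpha-R_{a+54(l+1)}).
\]
Then $2^{-45}\le\gamma_0\le2^{-19}$, $2^{-99}\le\gamma_1\le2^{-73}$ and $\gamma_2\le2^{-127}$. By~\eqref{eq:block}, $P_l\in\gamma_l\Z$ and $|P_l|\le(2^{53}-1)2^{53}\gamma_l$. This bound is in $\F$, so:
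\begin{equation}\label{eq:prod}
|P_l|,\,|\circ(P_l)|<2^{106}\gamma_l,\qquad|\circ(P_l)-P_l|\le2^{52}\gamma_l,\qquad|\tau_l|<2^{52}\gamma_l.
\end{equation}
All values in steps 3--8 are multiples of $2^{-207}$ and are below $2^{90}$ in magnitude, so neither underflow nor overflow occurs. Since $xR_a\in\Z$, we have:
\begin{equation}\label{eq:cong}
128x/\pi\equiv P_0+\dots+P_l+\tau_l\pmod{256}.
\end{equation}

\emph{Proof of (1):} The product $y=x_0D_0=P_0/256$ is a multiple of $2^{j-54}$, and $|y|<2^{52+j}$. If $\circ(y)$ is an integer, then $|y-z|\le2^{j-2}$. Otherwise $|y|<2^{52}$ and $|y-z|\le3/4$. In both cases $|y-z|\le\min(2^{j-1},2^{25})$, so $\phi=y-z$ exactly by (F1).

Next, $|256\phi+b_h|\le2^{34}$, so (F2) gives:
\[
|256\phi-\hat k+b_h|\le1/2+2^{-20}.
\]
The number $256\phi-\hat k$ is a multiple of $\gamma_0$, of magnitude below $2^{52}\gamma_0+1\le2^{53}\gamma_0$. Hence $d_0$ is exact, and $d_0\equiv P_0-\hat k\pmod{256}$. By~\eqref{eq:prod}, we have:
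\[
|d_0+P_1+\tau_1|<1/2+2^{-20}+2^{-21}+2^{-21}.
\]
By~\eqref{eq:cong}, $u=d_0+P_1+\tau_1$, which proves (1).

\emph{Proof of (2):} Since $\ulp(b_h)<\gamma_0$, the subtraction $d_0\ominus v$ is exact by (F3). Both $v$ and $d_0+P_1-v$ are multiples of $\gamma_1$. There are two cases.
\begin{itemize}
\item If $|b_h|\ge1/2$, then $d_0+b_h$ is a multiple of $2^{-53}$ of magnitude below $1$. So $v=d_0+b_h\in2^{-53}\Z$, and $|d_0+P_1-v|=|P_1-b_h|\le2^{52}\gamma_1$.
\item If $|b_h|<1/2$, then $b_h$ and $v$ each have rounding error at most $2^{-54}$. So $|d_0+P_1-v|\le2^{-53}\le2^{46}\gamma_1$.
\end{itemize}
In both cases $d_1$ is exact by (F1), and:
\begin{equation}\label{eq:u}
u=v+d_1+P_2+\tau_2=v+d_1+P_2+P_3+\tau_3.
\end{equation}

As $|c_h|<2^{52}\gamma_1$, the subtraction $d_1\ominus q$ is exact by (F3), and $|d_1+c_h|<2^{53}\gamma_1$. In the first case above, $\ulp(q)\le2\gamma_1\le2^{-53}$. In the second, $|q|\le(2^{52}+2^{46})\gamma_1$, so $\ulp(q)\le\gamma_1$. Either way (F3) applies to $v$ and $q$, and $u_h+t=v+q$.

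Three rounding errors remain.
\begin{itemize}
\item We have $|d_1+P_2-q|\le\gamma_1/2+\gamma_1/4$. So $|d_2|\le3\gamma_1/4$, and $d_2$ has error at most $\gamma_2$.
\item We have $|d_2+P_3|\le\gamma_1$. So $|d_3|\le2^{-73}$, and $d_3$ has error at most $\gamma_2$.
\item We have $|t+d_3|\le\max(2^{-52}\ufp(u_h),2^{-72})$. So $u_\ell$ has error at most $\max(2^{-106}\ufp(u_h),2^{-126})$.
\end{itemize}
By~\eqref{eq:u}, $\hat u-u$ is the sum of these three errors and $-\tau_3$. Since $|\tau_3|<2^{-129}$, we obtain:
\[
|\hat u-u|<2^{-106}\ufp(u_h)+2^{-125}+2^{-129}.
\]
Finally, $|v+q|\le1/2+2^{-19}$, so $\ufp(u_h)\le1/2$.
\end{proof}

\begin{Rem}
The worst-case computation in~\cite[Section~3]{Ly} gives $|u|>2^{-62}$ on this domain. It follows that $|u_h|\le2|u|$, and the last display bounds the relative error by $2^{-105}+2^{-63}+2^{-67}<2^{-62}$. The corresponding bound in~\cite{Ly} is $2^{-60}$.
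\end{Rem}

\section{Arbitrarily Encoded Tables}\label{sec:enc}

We now allow a table to hold anything, and charge only for the words that are read, as in Yao's cell-probe model~\cite{Yao}. A routine for one fixed constant could have that constant built in. We therefore require one routine to work for all constants.

\begin{Thm}[Arbitrary Encodings]\label{thm:enc}
Suppose each irrational $\alpha\in(0,1)$ is assigned a table of $S$ words of $b$ bits. Suppose a routine independent of $\alpha$ does the following for every input $x$ of exponent $0\le e<E$. It reads at most $L$ words, at addresses that depend only on $e$, and returns $y$ with $2^{N+1}\|x\alpha-y\|\le\varepsilon$. Then $Lb-n+4>0$ and:
\[
S\ge\frac E{Lb-n+4}.
\]
\end{Thm}
\begin{proof}
Let the first $E+n$ bits of $\alpha$ be uniformly random, and fix the others. Write $H$ for entropy in bits. Let $Y_e$ be the words read for $e$, and let $V_e$ be bits $e+1,\dots,e+n$ of $\alpha$. Two constants $\alpha,\alpha'$ with the same $Y_e$ give the same outputs. Lemma~\ref{lem:const} with $\delta=2^{p-n}$ then gives:
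\begin{equation}\label{eq:same}
\|2^e(\alpha-\alpha')\|\le2^{1-n}.
\end{equation}
So $Y_e$ leaves at most three values for $V_e$, and:
\[
0\le H(Y_e\mid V_e)=H(Y_e)+H(V_e\mid Y_e)-n\le Lb-n+\log_23.
\]

Let $0=e_1<\dots<e_q$ be the exponents that read an address not read by any smaller exponent. Then $q\le S$. Put $e_{q+1}=E$, and let $Q_k$ be the first $e_k+n$ bits of $\alpha$.

Suppose two constants agree on $Q_k$ and on $Y_{e_1},\dots,Y_{e_k}$, and let $\Delta$ be their difference. They agree on $Y_e$ for all $e<e_{k+1}$, and $|2^{e_k}\Delta|<2^{-n}$. Doubling a number of magnitude at most $2^{1-n}$ keeps it within $[-1/2,1/2]$. So~\eqref{eq:same} gives $|2^e\Delta|\le2^{1-n}$ for $e_k\le e<e_{k+1}$, by induction on $e$. Hence $|2^{e_{k+1}+n}\Delta|\le4$, and these data leave at most five values for $Q_{k+1}$.

Since $Q_k$ determines $V_{e_k}$, the chain rule for $Q_1,Y_{e_1},Q_2,\dots,Y_{e_q},Q_{q+1}$ gives:
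\[
E+n=H(Q_{q+1})\le n+q\,(Lb-n+\log_23+\log_25).\qedhere
\]
\end{proof}

\begin{Rem}
Put $\sigma_b=Lb-n+1$. The layout of Theorem~\ref{thm:general}(1) also works with plain $b$-bit pieces of $\alpha$, if the routine adds half a unit of the last piece. When $\sigma_b$ is a positive divisor of $b$, it uses $E/\sigma_b+O(Lb/\sigma_b)$ words, against the lower bound $E/(\sigma_b+3)$. For $b=64$, $L=4$ and $n=186$, we have $\sigma_b>b$, so one copy suffices. Thus the second copy in Theorem~\ref{thm:exact} is the price of using table entries directly as floating-point operands. Code that unpacks bit fields is not subject to that theorem.
\end{Rem}

\section{Concluding Remarks}\label{sec:end}

At the truncation error attained by Ly's algorithm, a table with nonoverlapping four-limb rows can be reduced from 256 entries to 41, and no further. A table of 44 entries needs no additional floating-point operations.
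\begin{enumerate}
\item \textbf{Performance:} We have not implemented or timed Algorithm~\ref{alg:main}. Its index computation and its first $\rint$ lengthen the dependency chain, and its four loads are not adjacent. Equal operation counts therefore need not mean equal speed.
\item \textbf{Portability:} The analysis assumes round-to-nearest and hardware FMA. It does not cover the directed roundings and FMA-free targets treated in~\cite{Ly}.
\item \textbf{Other Minima:} We have not determined the exact minimum for overlapping rows, or for Ly's looser worst-case budget $2^{-114}$. With four limbs, both are at most 41. We also give no optimized routine for the 21-entry table.
\end{enumerate}

\appendix
\section{The Fast Path with Three Limbs}

As in~\cite[Appendix~A]{Ly}, the tail can be shortened when three limbs suffice. Keep steps 1--5 of Algorithm~\ref{alg:main}, without loading $D_3$, and finish with:
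\[
q\leftarrow\fma(x_1,D_2,d_1),\qquad(u_h,u_\ell)\leftarrow\fts(v,q).
\]
This takes 14 operations and uses only $T_0,\dots,T_{41}$.

\begin{Cor}\label{cor:three}
Under the assumptions of Theorem~\ref{thm:alg}, this variant satisfies $|u|<1/2+2^{-19}$ and $|\hat u-u|<2^{-74}+2^{-75}$.
\end{Cor}
\begin{proof}
The quotient $\hat k$ is unchanged, so the bound on $|u|$ still holds. Since $|P_2|<2^{52}\gamma_1$, the bounds on $\ulp(q)$ in the proof of Theorem~\ref{thm:alg} remain valid, and $\hat u=v+q$. We have $|d_1+P_2|<2^{53}\gamma_1$, so $q$ has rounding error at most $\gamma_1/2\le2^{-74}$. The claim follows from~\eqref{eq:u} and $|\tau_2|<\gamma_1/4\le2^{-75}$.
\end{proof}

\begin{thebibliography}{10}
\bibitem{Arm} Arm Limited, \emph{Arm Optimized Routines}, files \texttt{math/sincosf.h} and \texttt{math/sincosf\_data.c}, 2018.
\bibitem{Booth} A. D. Booth, \emph{A signed binary multiplication technique}, Quart. J. Mech. Appl. Math. \textbf{4} (1951), 236--240.
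\bibitem{Dekker} T. J. Dekker, \emph{A floating-point technique for extending the available precision}, Numer. Math. \textbf{18} (1971), 224--242.
\bibitem{Ly} T. Ly, \emph{A performance improvement of the Payne--Hanek range reduction algorithm}, arXiv:2609.35015, 2026.
\bibitem{Ng} K. C. Ng, \emph{Argument reduction for huge arguments: good to the last bit}, SunPro technical report, 1992; and fdlibm, file \texttt{e\_rem\_pio2.c}.
\bibitem{PN} S. Park and S. Nagarakatte, \emph{Fast trigonometric functions using the RLIBM approach}, arXiv:2510.13426, 2025.
\bibitem{PH} M. H. Payne and R. N. Hanek, \emph{Radian reduction for trigonometric functions}, ACM SIGNUM Newsletter \textbf{18} (1983), 19--24.
\bibitem{ROO} S. M. Rump, T. Ogita, and S. Oishi, \emph{Accurate floating-point summation part I: faithful rounding}, SIAM J. Sci. Comput. \textbf{31} (2008), 189--224.
\bibitem{SP} N. Shibata and F. Petrogalli, \emph{SLEEF: a portable vectorized library of C standard mathematical functions}, IEEE Trans. Parallel Distrib. Syst. \textbf{31} (2020), 1316--1327.
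\bibitem{Yao} A. C.-C. Yao, \emph{Should tables be sorted?}, J. ACM \textbf{28} (1981), 615--628.
\end{thebibliography}
\end{document}
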